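# Differential Privacy Makes the Optimum of a Submodular Knapsack Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal value of monotone submodular maximization under a knapsack constraint (SMK) can be approximated within $1-1/e$ with polynomially many value queries. With unlimited queries, it can be released under differential privacy with error $O(1/\varepsilon)$. We prove that these guarantees cannot be combined, even approximately. Let $k$ be the largest size of a feasible set. For some constant $c>0$, at $\varepsilon=1$ and failure probability $1/k$, privately estimating the optimum within factor $k^{c}$ and additive error $k^{0.9}$ takes $2^{k^{c}}$ value queries. This holds for approximate privacy, unit costs, decomposable objectives and polynomial-size ground sets. We give the trade-off for general parameters, with polynomial-query algorithms that nearly match it. For bounded-sensitivity objectives, the lower bound stays superpolynomial even if the algorithm can read the dataset and evaluate the objective on any other dataset. Decomposable objectives are easy in that model, which separates the two standard classes of private submodular objectives.

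## 1 Introduction

Differentially private (DP) submodular maximization has two baselines. Greedy algorithms give a constant-factor approximation with few queries and no privacy. The exponential mechanism gives privacy and near-optimal error with exponentially many queries. Zadicario and Milo (2026) gave a polynomial-query DP algorithm for SMK with ratio $1-1/e$ and error $\tilde O(k^{1.5}/\varepsilon)$, and asked whether polynomially many queries allow a better dependence on $k$. The lower bounds they compare against are information-theoretic and come from decomposable objectives. This suggests two broader questions. How much accuracy is lost by demanding privacy and query efficiency together? Are general bounded-sensitivity objectives harder than decomposable ones?

We answer both for the task of releasing the optimal *value*.

**Example 1.1.** A hospital is considering a panel of diagnostic tests. Before designing it, the hospital wants to report whether its budget can buy a useful panel, as measured on patient records. The report is a single bit. The natural procedure runs a non-private greedy algorithm, keeps the solution secret, and adds noise to its value.

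One record can change the greedy value far more than it changes the optimum, so this procedure needs a lot of noise. The usual remedy is to find an efficiently computable proxy of low sensitivity. We show that SMK has no such proxy, and that no other approach helps. Write $\Lambda=\varepsilon^{-1}\ln(1/\beta)$, where $\beta$ is the failure probability. Table 1 lists the bounds.

**Lower Bound.** Fix any approximation factor. Once $\Lambda$ exceeds a constant, every private estimator with polynomially many value queries has additive error $\Omega(k^{0.98}\Lambda)$. The exponent can be any constant below 1. Error $\Lambda$ suffices without the query bound.

**Upper Bounds.** The lower bound leaves two options: a factor exponential in $\Lambda$, or an error nearly linear in $k$. Polynomially many queries achieve each of them.

**Access to Other Datasets.** Suppose the objective can be evaluated on every dataset of $m$ binary records. A constant-factor test of the optimum at scale far below $k$ then takes $m^{\Theta(\Lambda)}$ queries, within the parameter range of Theorem 4.4. For decomposable objectives, $2^{O(\Lambda)}$ greedy runs suffice.

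**Table 1.** Estimating the optimum of monotone SMK from value queries, for sensitivity 1 and $n$ elements. Row (i) is not private. Row (vi) is a lower bound, with $c>0$ a constant.

| | Factor | Additive error | Queries | Source |
|---|---|---|---|---|
| (i) | $e/(e-1)$ | $0$ | polynomial | Sviridenko (2004) |
| (ii) | $1$ | $\Lambda$ | $n^{O(k)}$ | Laplace mechanism |
| (iii) | $e/(e-1)$ | $\tilde O(k^{1.5}/\varepsilon)$ | polynomial | Zadicario and Milo (2026), then Laplace |
| (iv) | $e^{O(\Lambda)}$ | $1$ | $O(nk)$ | Theorem 4.3 |
| (v) | $O(1)$ | $O(k\Lambda\log^{1.5}n)$ | polynomial | Theorem 4.3 |
| (vi) | $K<\frac12e^{c\Lambda}$ | below $\frac{c\,k^{0.98}\Lambda}{K\ln 2K}$ | $\ge\frac{\beta}{\Lambda}\exp(k^{0.01}/10)$ | Corollary 4.2 |

## 2 Related Work

**Private Submodular Maximization.** Gupta et al. (2010) and Ghazi et al. (2024) treat decomposable objectives. Mitrovic et al. (2017), Sadeghi and Fazel (2021), and Zadicario and Milo (2026) treat bounded sensitivity. The lower bounds of Gupta et al. (2010) and Chaturvedi et al. (2023) concern releasing $k$ elements and do not apply to the value. Gupta et al. already distinguished releasing a value from releasing a solution.

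**Privatizing Approximation Algorithms.** Blocki et al. (2023) and Tětek (2024) privatize approximation algorithms whose error can be tuned. Blocki et al. ask which approximation algorithms can be made private, and note that fixed-factor algorithms fall outside their framework. Our result shows that SMK is a problem where this limitation is inherent. Blocki et al. (2024) separate privacy from sublinear time. Halevi et al. (2001) prove inapproximability under functional privacy, a different requirement.

**Black-Box Statistics.** Fang et al. (2022), Linder et al. (2025), Steinke and Steinke (2025), and Brown et al. (2026) privatize a statistic by evaluating it on many related datasets. Proposition 4.5 uses their techniques. Linder et al. prove a lower bound of the form $m^{\Omega(\Lambda)}$ for algorithms that must be private for arbitrary functions. Theorem 4.4 holds even when privacy is required only for submodular objectives of sensitivity 1.

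**Oracle Lower Bounds.** Hiding a good set behind a symmetric function is a standard method (Nemhauser and Wolsey, 1978; Mirrokni et al., 2008; Vondrák, 2013). Papadimitriou et al. (2008) showed that truthfulness and efficiency conflict for submodular maximization. The closest argument to ours is by Dughmi and Vondrák (2015), who use truthfulness to amplify a constant gap along nested random sets. We follow that outline with privacy in place of truthfulness. This needs a different construction, because privacy relates two objectives only when they are close on *every* set.

## 3 Preliminaries

**Differential Privacy.** Datasets are tuples of $m$ records, and neighbors differ in one record. An algorithm is $(\varepsilon,\delta)$-DP if the probabilities $P,P'$ of any output event on neighboring datasets satisfy $P\le e^\varepsilon P'+\delta$. Put $\delta'=\delta/(e^\varepsilon-1)$. By induction, datasets that differ in $s$ records satisfy

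$$P+\delta'\le e^{s\varepsilon}(P'+\delta').\tag{1}$$

Adding $\mathrm{Lap}(\zeta/\varepsilon)$ noise to a statistic of sensitivity $\zeta$ is $\varepsilon$-DP (Dwork et al., 2006). Throughout,

$$0<\varepsilon\le1,\qquad 0<\beta\le\tfrac14,\qquad 0\le\delta\le\varepsilon\beta/2,\qquad \Lambda=\varepsilon^{-1}\ln(1/\beta).$$

Thus $\delta'\le\beta/2$ and $\Lambda>1$. For larger $\delta\le\varepsilon/8$, the lower bounds apply with $2\delta/\varepsilon$ in place of $\beta$.

**Submodular Functions.** An objective assigns to each dataset $D$ a monotone submodular function $f_D$ on a ground set $\mathcal N$ of size $n\ge2$. All functions are normalized, meaning $f_D(\varnothing)=0$. We write $f(u\mid S)=f(S+u)-f(S)$. We assume sensitivity 1, so $\|f_D-f_{D'}\|_\infty\le1$ for neighbors. In the *decomposable* case, each record is a normalized monotone submodular function into $[0,1]$, and $f_D$ is the sum of the records.

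A *value-oracle algorithm* accesses $D$ only by querying $f_D(S)$, for arbitrary sets $S$. An algorithm with *dataset access* reads $D$ and may query $f_X(S)$ for any dataset $X$. In both models, it must be private and accurate for every objective in the stated class.

**Estimating the SMK Optimum.** Costs $c(u)\in(0,1]$ are public, and $S$ is feasible if $c(S)\le1$. Let $\mathrm{opt}(f)$ be the largest feasible value and $k$ the largest feasible cardinality. The cardinality constraint is the case $c\equiv1/k$.

A *$(K,E)$-estimator* outputs $\hat v$ such that, with probability at least $1-\beta$,

$$\mathrm{opt}/K-E\le\hat v\le\mathrm{opt}+E.$$

A *$(K,V)$-test* accepts with probability at least $1-\beta$ if $\mathrm{opt}\ge V$, and at most $\beta$ if $\mathrm{opt}\le V/K$. A $(K,E)$-estimator gives a $(2K,V)$-test for every $V>4KE$: accept when $\hat v\ge3V/(4K)$.

We use one non-private algorithm.

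**Theorem 3.1** (Yaroslavtsev et al., 2020). *A deterministic algorithm with $O(nk)$ queries computes a value $A(f)\in[\mathrm{opt}(f)/2,\ \mathrm{opt}(f)]$.*

## 4 Challenges and Results

### 4.1 The Lower Bound

**Neither Standard Argument Suffices.** If few queries cannot distinguish two functions, their optima are within a constant factor, by Theorem 3.1. If privacy alone makes them indistinguishable, their optima differ by $O(\Lambda)$. We alternate the two arguments. We plant a slightly better optimum that queries cannot detect, expose it by changing a few records, and repeat.

**Exposing an Optimum Cheaply.** The planted set is worth nearly $k$, yet one record must decide whether it is visible. We assign the elements to levels of geometrically increasing weight. The function gives full weight to the even levels or the odd levels, whichever dominate the query. It rounds each level of the other parity down, making it look like the level below. One unit of extra weight decides which parity dominates small queries. An algorithm that sees only that parity cannot assemble a query dominated by the other. The extra unit therefore determines what is visible at every scale.

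**Main Results.**

**Theorem 4.1.** *There are absolute constants $c_1,C>0$ with the following property. Let $\eta\in(0,\frac12]$, let $2\le K\le e^{c_1\eta\Lambda}$, and let $1\le L\le k/4$. There are*

$$n\le k^{C/\eta}K^{C/\eta^2}\qquad\text{and}\qquad V\ge\frac{c_1\eta\Lambda}{\ln K}\Big(\frac kL\Big)^{1-\eta}$$

*such that every $(\varepsilon,\delta)$-DP value-oracle $(K,V)$-test for decomposable objectives on $n$ elements, under cardinality constraint $k$, makes at least $(\beta/\Lambda)e^{L/10}$ queries.*

Apply this with factor $2K$ and $L=\lceil k^\eta\rceil$.

**Corollary 4.2.** *For each $\eta\in(0,\frac12)$ there is $c_\eta>0$ such that the following holds for large $k$. If an $(\varepsilon,\delta)$-DP $(K,E)$-estimator makes fewer than $(\beta/\Lambda)\exp(k^\eta/10)$ value queries on ground sets of size $(kK)^{O_\eta(1)}$, then*

$$K\ge\tfrac12e^{c_\eta\Lambda}\qquad\text{or}\qquad E\ge\frac{c_\eta\,k^{1-2\eta}\Lambda}{K\ln 2K}.$$

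The statement in the abstract is the case $\varepsilon=1$, $\beta=1/k$, $\eta=0.01$.

The bound also tolerates a violated budget. Multiplying a cardinality budget by an integer $\rho$ multiplies the optimum by at most $\rho$. So Theorem 4.1 with factor $\rho K$ rules out distinguishing "budget $k$ buys value $V$" from "budget $\rho k$ buys at most $V/K$".

### 4.2 Upper Bounds

**An Unstable Greedy Value.** A constant-factor estimate can change by a constant factor between neighbors. Adding noise to its logarithm gives the first alternative of Corollary 4.2. For the second, we construct a proxy of sensitivity $\tilde O(k)$ from a continuous-time greedy process.

**Theorem 4.3.** *Monotone SMK with sensitivity 1 admits the following value-oracle estimators.*

1. *An $\varepsilon$-DP $(2\cdot16^\Lambda,\,1)$-estimator with $O(nk)$ queries.*
2. *For $\delta>0$, an $(\varepsilon,\delta)$-DP $\big(O(1),\,O(k\Lambda\log^{1.5}n)\big)$-estimator with $\mathrm{poly}(n,\Lambda,\log\frac1\delta)$ queries.*

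Dividing the second estimate by $K$ gives factor $O(K)$ and error $\tilde O(k\Lambda/K)$. Hence the second alternative of Corollary 4.2 is tight up to $k^{2\eta}$ and logarithmic factors, for every $K$.

### 4.3 Access to Other Datasets

An algorithm with dataset access can undo the few records that control visibility. It must first find them, and we hide their positions.

**Theorem 4.4.** *Take $\eta,K,L,n,V$ as in Theorem 4.1, and let $m\ge(64\Lambda n)^2$. Every $(\varepsilon,\delta)$-DP $(K,V)$-test with dataset access, for sensitivity-1 objectives on datasets in $\{0,1\}^m$, makes at least*

$$\frac\beta\Lambda\min\big\{e^{L/10},\ m^{c_1\eta\Lambda/\ln K}\big\}$$

*queries.*

**Proposition 4.5.** *There is an absolute constant $C'$ such that, for $V\ge C'\Lambda$, monotone SMK has $\varepsilon$-DP $(9,V)$-tests with dataset access that make*

1. *$m^{O(\Lambda)}nk$ queries for sensitivity-1 objectives on $\{0,1\}^m$;*
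2. *$2^{O(\Lambda)}nk$ queries for decomposable objectives.*

Take $\varepsilon=1$, $\beta=1/k$, $\eta=\frac12$, $K=9$, $L=\sqrt k$ and polynomial $m$. The same test then needs polynomially many queries for decomposable objectives and $k^{\Theta(\log k)}$ for bounded-sensitivity ones. Appendix B proves both statements.

## 5 The Lower Bound

This section proves Theorem 4.1. We construct the datasets, compute their optima in Lemma 5.3, and determine what queries reveal in Lemma 5.4.

**A Function of Two Weights.** Fix a smooth $\omega:[-1,1]\to[0,1]$ with $\omega(s)=|s|$ for $|s|\ge\frac12$. Put

$$a=1-\eta,\qquad\kappa=c_0\eta,\qquad\gamma=\frac{1+\kappa}{1-\kappa},$$

where $c_0\le\frac15$ is an absolute constant chosen below. Then $e^{2\kappa}\le\gamma\le\frac43$. On $\mathbb R_{\ge0}^2\setminus\{0\}$ define

$$H(x,y)=\frac{x+y}{1+\kappa}\Big(1+\kappa\,\omega\Big(\frac{x-y}{x+y}\Big)\Big),\qquad G=H^a.$$

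We have $G(x,y)\le(x+y)^a$, and

$$H(x,y)=x+y/\gamma\ \ \text{if }x\ge3y,\qquad H(x,y)=y+x/\gamma\ \ \text{if }y\ge3x.\tag{2}$$

Let $e_0=(1,0)$ and $e_1=(0,1)$, so that $G(e_0)=G(e_1)=1$. For $z=(z_0,z_1)\ge0$ and $b\in\{0,1\}$, set

$$p(z)=G(z+e_0+e_1)-G(e_0+e_1),\qquad p_b(z)=G(z+e_b)-1-p(z).$$

**Lemma 5.1.** *If $c_0$ is small enough, then $p,p_0,p_1$ vanish at $0$, have nonnegative first partial derivatives, and have nonpositive second partial derivatives. Moreover, $p(z)\le\|z\|_1^a+1$ and $p_b(z)\le1$.*

*Proof.* We first show that the partial derivatives of $G$ of orders one, two and three are positive, negative and positive, respectively. By homogeneity it suffices to work on the segment $x+y=1$. There, $H$ and its first partials equal $1+O(\kappa)$, and its second and third partials are $O(\kappa)$. The implied constants depend only on $\omega$. The chain rule gives

$$G_i/a=1+O(\kappa),\qquad G_{ij}/a=-\eta+O(\kappa),\qquad G_{ijl}/a=\eta(1+\eta)+O(\kappa).$$

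A small absolute $c_0$ gives the claimed signs.

The sign conditions for $p$ follow at once. For $p_b$, write

$$p_b(z)=G(z+e_b)-G(z+e_b+e_{1-b})+G(1,1)-1.$$

Its first partials are nonnegative because the second partials of $G$ are negative. Its second partials are nonpositive because the third partials of $G$ are positive. Also $p_b\le G(1,1)-1\le1$, and $p(z)\le(\|z\|_1+2)^a-1\le\|z\|_1^a+1$. ∎

**Saturating Large Queries.** The lowest level has no level below it in which to hide. We make it harmless by giving it a tiny weight and making the function constant on large sets. For an integer $Y$, let $q(S)=(1-|S|/Y)_+$.

**Lemma 5.2.** *Let $g$ be normalized, monotone and submodular, with $g(S)\le U$ whenever $|S|\le Y$. Then $[g]_U=(1-q)U+qg$ is normalized, monotone and submodular, with values in $[0,U]$.*

*Proof.* We have $[g]_U=U-q\psi$, where $\psi=U-\min\{U,g\}$. Both $q$ and $\psi$ are nonnegative, nonincreasing and supermodular. The marginal of $u\notin S$ is

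$$\big(q(S)-q(S+u)\big)\,\psi(S)+q(S+u)\,\big(\psi(S)-\psi(S+u)\big).$$

All four factors are nonnegative and nonincreasing in $S$. Normalization and the range are immediate. ∎

**The Datasets.** Set

$$R=\lceil(16K)^{1/\eta}\rceil,\qquad Y=kR,\qquad U=\lceil(Y/L)^a\rceil+1,$$

$$J=\lceil\log_\gamma(6Y)\rceil,\qquad j=\lceil2\log_\gamma(4K)\rceil,\qquad t=\Big\lfloor\frac{\Lambda}{24j}\Big\rfloor,$$

$$n=k\,10^J,\qquad\mu=(k/L)^a\ge2,\qquad V=t\mu/2.$$

Here $j\le J$, because $Y\ge(4K)^2$. Also $j=O(\eta^{-1}\ln K)$. For small $c_1$, the hypothesis on $K$ therefore gives $t\ge1$, and so

$$t\ge\frac{\Lambda}{48j}\ge\frac{2c_1\eta\Lambda}{\ln K}.$$

Finally, $J=O(\eta^{-1}\ln k+\eta^{-2}\ln K)$. Thus $n$ and $V$ satisfy the bounds in Theorem 4.1.

Choose a uniformly random chain

$$\mathcal N=\mathcal N_0\supset\mathcal N_1\supset\dots\supset\mathcal N_J,\qquad|\mathcal N_i|=k\,10^{J-i}.$$

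Fix a *height* $h\in\{0,\dots,J\}$. The *level* of $u$ is $\ell(u)=\max\{i\le h:u\in\mathcal N_i\}$. Level $i$ has weight $w_i=\gamma^{i-J}/L$, a formula we also use for $i=-1$. All weights are at most $1/L$, and $Yw_0\le\frac16$.

Let $z(S)=(z_0,z_1)$ be the total weights of the even-level and odd-level elements of $S$. By Lemma 5.1, $p\circ z$ and $p_b\circ z$ are normalized, monotone and submodular. On sets of size at most $Y$, they are bounded by $U$ and $1$, respectively.

The dataset $D_{h,b}$ consists of $tU$ copies of $[p\circ z]_U/U$ and $t$ copies of $[p_b\circ z]_1$. These are valid records by Lemma 5.2. Their sum is

$$f_{h,b}(S)=t\Big[(1-q(S))(U+1)+q(S)\big(G(z(S)+e_b)-1\big)\Big].\tag{3}$$

All these datasets have the same size, and $D_{h,0}$ and $D_{h,1}$ differ in at most $t$ records.

**Lemma 5.3.** *For every chain, $\mathrm{opt}(f_{J,\,J\bmod2})\ge V$, and $\mathrm{opt}(f_{J-j,\,b})\le V/K$ for both $b$.*

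*Proof.* For the first claim, take $S=\mathcal N_J$ and $b=J\bmod2$. Then $z(S)=(k/L)e_b$, so

$$G(z(S)+e_b)-1=(1+k/L)^a-1\ge\mu/2.$$

Since also $U+1\ge\mu/2$, (3) gives a value of at least $V$.

For the second claim, let $|S|\le k$. At height $J-j$,

$$G(z(S)+e_b)-1\le\|z(S)\|_1^a\le\gamma^{-aj}\mu\le\frac{\mu}{4K}.$$

Moreover,

$$(1-q(S))(U+1)\le\frac{R^a\mu+3}{R}\le3R^{-\eta}\mu\le\frac{3\mu}{16K}.$$

Hence $f_{J-j,b}(S)\le t\mu/(2K)=V/K$. ∎

**Indistinguishability.** Consider any algorithm with at most $Q$ queries, private or not. Let $\pi_{h,b}$ be its acceptance probability on $f_{h,b}$, over its coins and the random chain.

**Lemma 5.4.** *If $h<J$ and $h\equiv b\pmod2$, then $|\pi_{h+1,b}-\pi_{h,b}|\le2Qe^{-L/10}$.*

*Proof.* First fix arbitrary $h$ and $b$. The *apparent level* $\bar\ell(u)$ is the largest integer at most $\ell(u)$ with parity $b$. It may equal $-1$. Define $\bar f_{h,b}$ by replacing $G(z(S)+e_b)$ in (3) with

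$$\Big(1+\sum_{u\in S}w_{\bar\ell(u)}\Big)^a.$$

Condition on the sets $\mathcal N_i$ with $i\le h$ and $i\equiv b$. They determine the apparent levels, and hence $\bar f_{h,b}$. We claim that every fixed $S$ satisfies

$$\Pr\big[f_{h,b}(S)\ne\bar f_{h,b}(S)\big]\le e^{-L/10}.\tag{4}$$

If $|S|\ge Y$, the two values agree. Suppose $|S|<Y$. Let $P$ be the sum of $w_{\bar\ell(u)}$ over the elements $u\in S$ with $\bar\ell(u)\ge0$. Let $Z$ be the part of this sum from elements with $\ell(u)=\bar\ell(u)+1$. Elements of apparent level $-1$ have total true weight at most $Yw_0\le\frac16$. Therefore

$$z_b=P-Z,\qquad z_{1-b}\le\gamma Z+\tfrac16.$$

If $Z\le P/5+1/10$, then $3z_{1-b}\le4Z+\frac12\le1+z_b$. In that case (2) gives

$$H(z+e_b)=1+z_b+z_{1-b}/\gamma=1+\sum_{u\in S}w_{\bar\ell(u)},$$

and the two values agree.

It remains to bound $Z$. Consider the block of elements with apparent level $i$, where $0\le i<h$. Its elements of level $i+1$ form a uniformly random subset of fixed size. Their density is $1/11$ if $i+2\le h$, and $1/10$ if $i+1=h$. These subsets are independent across blocks. A block of apparent level $h$ contributes nothing to $Z$.

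The moment generating function of a hypergeometric variable is at most that of the corresponding binomial (Hoeffding, 1963). Since $Lw_i\le1$, we have $e^{Lw_i}-1\le2Lw_i$. Multiplying over blocks gives $\mathbb E\,e^{LZ}\le e^{LP/5}$. By Markov's inequality, $Z>P/5+1/10$ has probability at most $e^{-L/10}$. This proves (4).

Now also fix the algorithm's coins, and run it on $\bar f_{h,b}$ for at most $Q$ queries. These queries are determined by what we have fixed. By (4), except with probability $Qe^{-L/10}$, the function $f_{h,b}$ answers all of them identically, and the two executions coincide.

Finally, if $h\equiv b$, then raising the height to $h+1$ changes no apparent level. Thus $\bar f_{h+1,b}=\bar f_{h,b}$, and the triangle inequality gives the lemma. ∎

**Proof of Theorem 4.1.** Suppose a private test makes $Q<(\beta/\Lambda)e^{L/10}$ queries. Write $\pi_h=\pi_{h,\,h\bmod2}$. For $b=h\bmod2$, pass from $D_{h,b}$ to $D_{h+1,b}$ by Lemma 5.4, and then to $D_{h+1,1-b}$ by (1). This gives

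$$\pi_{h+1}+\delta'\le e^{t\varepsilon}\big(\pi_h+\delta'+2Qe^{-L/10}\big).$$

By Lemma 5.3, $\pi_{J-j}\le\beta$ and $\pi_J\ge1-\beta$. Apply the inequality $j$ times, and use $j\le tj\le\Lambda/24$:

$$\tfrac34\le\pi_J\le e^{tj\varepsilon}\Big(\tfrac32\beta+2jQe^{-L/10}\Big)\le\beta^{-1/4}\cdot2\beta\le2\cdot4^{-3/4}<\tfrac34.\tag{5}$$

This is a contradiction. ∎

## 6 Query-Efficient Estimators

This section proves Theorem 4.3 from three lemmas on the complexity, sensitivity and utility of a proxy $W$. Appendix A proves the lemmas.

For a scale $V>0$, let

$$F(S)=\mathbb E\min\{V,f(T)\},\qquad g(S)=F(S)-\tfrac V8c(S),$$

where $T$ is a uniformly random subset of $S$. The function $F$ is monotone and submodular, so $g$ is submodular. Subadditivity gives $\frac12\min\{V,f\}\le F\le f$.

> **Algorithm 1: Continuous-Time-Greedy$(f,V)$**
>
> 1. Set $S\leftarrow\varnothing$, $\lambda=\ln(20n^3)$ and $r=\lceil\log_2(16k)\rceil$.
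> 2. For each phase $i=1,\dots,r$, set $\tau_i=V2^{-i}$ and $\theta_i=2\lambda/\tau_i$. For one unit of time, let each $u\notin S$ join $S$ at rate $\rho_u(S)=\exp\big(\theta_i(g(u\mid S)-\tau_i)\big)$.
> 3. Let $v$ be the largest value of $f$ on a singleton or on a feasible prefix of the arrival sequence.
> 4. Return $v-V/32$, clipped to $[0,V/32]$.

Let $W_V(f)$ be the expected output, and let $W(f)=\sup_{V\in2^{\mathbb Z}}W_V(f)$. The algorithm serves only to define this statistic. Its solution is never released.

**Lemma 6.1.** *With $\mathrm{poly}(n,\Lambda,\log\frac1\delta)$ queries, one can compute $\tilde W\ge0$ that lies in $[e^{-1/\Lambda}W,\ e^{1/\Lambda}W]$ with probability at least $1-\delta/2$.*

**Privacy Analysis.** Averaging over subsets bounds the *sum* of the squared changes in the marginals of the selected elements. Because rates only decrease, the next arrival can be charged to that sum. This avoids composing over individual selections.

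**Lemma 6.2.** *The statistic $W$ has sensitivity at most $\Delta_W=O(k\log^{1.5}n)$.*

**Utility Analysis.** The process behaves like threshold greedy with high probability.

**Lemma 6.3.** *We have $\mathrm{opt}/128\le W\le\mathrm{opt}$.*

**Proof of Theorem 4.3.** We add noise on a logarithmic scale, a standard device. Suppose $A\ge0$, $E>0$, and $\ln(A+E)$ has sensitivity at most $\zeta$. Then

$$\hat v=(A+E)\exp\big(\mathrm{Lap}(\zeta/\varepsilon)-2\zeta\Lambda\big)$$

is $\varepsilon$-DP. With probability at least $1-\beta^2$, it satisfies $e^{-4\zeta\Lambda}A\le\hat v\le A+E$.

For part 1, take $A$ from Theorem 3.1 and $E=1$. Neighboring objectives satisfy $A(f)+1\le\mathrm{opt}(f')+2\le2(A(f')+1)$, so $\zeta=\ln2$ is valid.

For part 2, take $A=\tilde W/e$, $E=\Delta_W\Lambda$ and $\zeta=3/\Lambda$. The statistic $\ln(W/e+E)$ has sensitivity at most $1/\Lambda$. A successful estimate changes it by at most $1/\Lambda$. On two neighbors, both estimates succeed with probability at least $1-\delta$, which gives $(\varepsilon,\delta)$-DP. With probability at least $1-\beta^2-\delta/2\ge1-\beta$, we get $e^{-14}W\le\hat v\le W+E$. Lemma 6.3 completes the proof. ∎

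## 7 Conclusion

The optimum of SMK is easy to approximate and has low sensitivity. Even so, a private polynomial-query estimator must lose either a factor exponential in $\Lambda$ or an additive term nearly linear in $k$. With dataset access, bounded-sensitivity objectives remain superpolynomially harder than decomposable ones.

These are oracle bounds for the value. They do not determine the best error for releasing a solution at ratio exactly $1-1/e$, which is the form in which Zadicario and Milo posed their question. We also leave open whether decomposable objectives with dataset access need queries exponential in $\Lambda$, and whether Theorem 4.1 has an analogue for explicitly represented objectives.

## A Proofs from Section 6

We use $r\le5k$, $\tau_r\le V/(16k)$ and $\theta_r\le64k\lambda/V$. Call a run *typical* if, in every phase $i$:

- (a) each arriving element has $g(u\mid S)\ge\tau_i/2$;
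- (b) at the end of the phase, every $u\notin S$ has $g(u\mid S)\le3\tau_i/2$.

An element violating (a) arrives at a rate below $e^{-\lambda}$. By submodularity, an element violating (b) has survived a whole phase at a rate above $e^{\lambda}$. A run is therefore atypical with probability at most

$$rn\big(e^{-\lambda}+\exp(-e^\lambda)\big)\le10n^2e^{-\lambda}=\frac1{2n}.$$

### A.1 Utility Analysis

*Proof of Lemma 6.3.* Since $v\le\mathrm{opt}$, we have $W\le\mathrm{opt}$. Assume $\mathrm{opt}>0$, and take the power of two $V\in(\mathrm{opt}/2,\ \mathrm{opt}]$. Let $O$ be an optimal set, and let $S$ be the final set of a typical run. By (b),

$$\frac V2\le F(O)\le F(S)+\sum_{u\in O\setminus S}F(u\mid S)\le F(S)+\frac V8+\frac{3V}{32}.$$

If $S$ is feasible, then $v\ge F(S)\ge V/4$. Otherwise, let $P$ be the first infeasible prefix. By (a), $g(P)\ge0$, so $f(P)\ge F(P)>V/8$. The set $P$ is a feasible prefix plus one element, so $v\ge V/16$.

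Every typical run thus returns $V/32$. Hence $W_V\ge\frac34\cdot\frac V{32}\ge\mathrm{opt}/128$. ∎

### A.2 Privacy Analysis

*Proof of Lemma 6.2.* Fix neighboring objectives $f,f'$ and a scale $V$. It suffices to bound $|W_V(f)-W_V(f')|$. If $\theta_r>1$, this difference is at most $V/32<2k\lambda$. So assume $\theta_r\le1$. For a fixed arrival sequence, the outputs under $f$ and $f'$ differ by at most 1. Therefore

$$|W_V(f)-W_V(f')|\le1+\frac V{32}\,\mathrm{TV},\tag{6}$$

where TV is the total variation distance between the two processes.

*The marginals of a fixed set.* Let $\Gamma=F'-F$ and $d=\min\{V,f'\}-\min\{V,f\}$, so that $|d|\le1$. Fix $S$, and let $T$ be a uniformly random subset of $S$. Put $\chi_u=1$ if $u\in T$, and $\chi_u=-1$ otherwise. For $u\in S$, we have $\Gamma(u\mid S-u)=\mathbb E[d(T)\chi_u]$. The $\chi_u$ are orthonormal, so Bessel's inequality gives

$$\sum_{u\in S}\Gamma(u\mid S-u)^2\le1.\tag{7}$$

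In particular, every marginal of $\Gamma$ lies in $[-1,1]$.

*Charging the next arrival.* Fix a phase $i$ and condition on its initial set $S_0$. Let $S_s$ be the set at time $s\in[0,1]$ of the phase. Put

$$\Phi(S)=\theta_i\big(g(S)-\tau_i|S|\big),\qquad Z(S)=\sum_{u\notin S}\rho_u(S).$$

Then $\rho_u(S)=e^{\Phi(u\mid S)}$, and $Z$ is nonincreasing in $S$ by submodularity.

A history up to time $s$ is a set of elements with their arrival times. The product of the arrival rates telescopes, as in Gupta et al. (2010). With respect to counting measure on the sets and Lebesgue measure on the times, a history has density

$$\exp\Big(\Phi(S_s)-\Phi(S_0)-\int_0^sZ(S_x)\,dx\Big).$$

Take a history with $u\notin S_s$, and insert an arrival of $u$ at any time in $[0,s]$. The integral does not increase, so the density is multiplied by at least $\rho_u(S_s)$. Every history in which $u$ arrives is obtained exactly once in this way. Integrating over the insertion time and summing over $u$ gives

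$$s\,\mathbb E\sum_{u\notin S_s}\rho_u(S_s)\,\Gamma(u\mid S_s)^2\ \le\ \mathbb E\sum_{u\in S_s\setminus S_0}\Gamma(u\mid S_s-u)^2\ \le\ 1,$$

where the last step is (7). The expectation on the left is also at most $Z(S_0)$. Hence

$$\int_0^1\mathbb E\sum_{u\notin S_s}\rho_u(S_s)\,\Gamma(u\mid S_s)^2\,ds\le1+\ln\max\{1,Z(S_0)\}.\tag{8}$$

On a typical run, $g(u\mid S_0)\le3\tau_i$ for all $u\notin S_0$. This follows from (b) if $i>1$, and from $F\le V=2\tau_1$ if $i=1$. In that case $Z(S_0)\le ne^{4\lambda}$. On every run, $Z(S_0)\le ne^{64k\lambda}$. Atypical runs have probability at most $1/(2n)$, and $k\le n$. So the right side of (8) has expectation $O(\lambda)$.

*The divergence.* The relative entropy between finite-state jump processes with rates $\rho_u$ and $\rho_ue^{x_u}$ is

$$\mathbb E\int\sum_u\rho_u\,(e^{x_u}-1-x_u)\,ds,$$

with the expectation under the first process. Here $x_u=\theta_i\Gamma(u\mid S_s)\in[-1,1]$, so $e^{x_u}-1-x_u\le x_u^2$. By (8), the relative entropy is

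$$O\Big(\lambda\sum_i\theta_i^2\Big)=O(k^2\lambda^3/V^2).$$

Pinsker's inequality gives $V\cdot\mathrm{TV}=O(k\lambda^{3/2})$. Substituting in (6) proves the lemma. ∎

### A.3 Query Complexity

*Proof of Lemma 6.1.* Let $v_0=\max_uf(\{u\})$, so that $v_0\le\mathrm{opt}\le kv_0$. If $v_0=0$, return $0$. We have $W_V\le V/32$ always, and $W_V=0$ for $V\ge32\,\mathrm{opt}$. By Lemma 6.3, only the $O(\log2k)$ scales in $[v_0/4,\ 32kv_0]$ matter. It suffices to estimate each $W_V$ within a small constant multiple of $V/(k\Lambda)$.

By Hoeffding's inequality, sampling estimates any $F(S)$ within $\xi V$, with failure probability $\xi$, using $\mathrm{poly}(1/\xi)$ queries. The resulting rates are correct within a factor $e^{\pm128k\lambda\xi}$. A run has at most $n+r$ steps, each an arrival or the end of a phase. Using the estimated rates changes the law of each step by $O(k\lambda\xi+n\xi)$ in total variation.

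Choosing $\xi=1/\mathrm{poly}(n,\Lambda)$ therefore makes the bias small enough. Averaging $\mathrm{poly}(k,\Lambda)\log(1/\delta)$ independent runs at each scale completes the proof. ∎

## B Proofs from Section 4.3

### B.1 Proof of Theorem 4.4

Keep the parameters of Section 5, and put $M=t(U+1)$. All functions $f_{h,b}$ take values in $[0,M]$. Since $U+1\le Y+2\le n$, we have $M\le\Lambda n$, and so $m\ge(64M)^2$.

Let $d$ denote Hamming distance. For $D\in\{0,1\}^m$ and one of these functions $f$, define the *cone objective*

$$f_X=\Big(1-\frac{d(X,D)}{2M}\Big)_+f.$$

It has sensitivity at most $\frac12$. Suppose the test makes at most $Q$ queries. Let $\Pi(f)$ be its acceptance probability on a uniformly random $D$ with this objective. Each query can be answered by one query to $f$. So $\Pi$ is the acceptance probability of a value-oracle $(K,V)$-test on these functions, and Lemma 5.4 applies to it.

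We claim that $f=f_{h,b}$ and $f'=f_{h,1-b}$ satisfy

$$\Pi(f')+\delta'\le e^{6t\varepsilon}\big(\Pi(f)+\delta'+2Qm^{-t}\big).\tag{9}$$

Choose a uniformly random set $I$ of $6t$ positions, and obtain $D'$ from $D$ by flipping them. Let $\alpha(X)$ count the positions in $I$ where $X$ differs from $D$. Let $\vartheta(X)$ be $(\alpha(X)-2t)/(2t)$, clipped to $[0,1]$. Define

$$\tilde f_X=\Big(1-\frac{\min\{d(X,D),\,d(X,D')\}}{2M}\Big)_+\big((1-\vartheta(X))f+\vartheta(X)f'\big).$$

Each $\tilde f_X$ is normalized, monotone and submodular. Since $\|f-f'\|_\infty\le t$, each of the two factors contributes at most $\frac12$ to the sensitivity. So $\tilde f$ has sensitivity at most 1, and (1) applies to $D$ and $D'$ with $s=6t$.

The function $\tilde f_X$ agrees with the cone objective of $(f,D)$ in two cases.

- If $\alpha(X)\le2t$, then $\vartheta(X)=0$ and $X$ is closer to $D$ than to $D'$.
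- If $d(X,D)\ge8M$, then both functions vanish, because $8M\ge2M+6t$.

For fixed $X$ and $D$ with $d(X,D)<8M$,

$$\Pr_I[\alpha(X)>2t]\le\binom{6t}{2t}\Big(\frac{8M}m\Big)^{2t}\le\Big(\frac{64M}m\Big)^{2t}\le m^{-t}.$$

Queries made to the cone objective are independent of $I$. Hence the acceptance probability on $(\tilde f,D)$ is within $Qm^{-t}$ of $\Pi(f)$. By symmetry, that on $(\tilde f,D')$ is within $Qm^{-t}$ of $\Pi(f')$. This proves (9).

Repeat the proof of Theorem 4.1 with (9) in place of (1):

$$\tfrac34\le e^{6tj\varepsilon}\Big(\tfrac32\beta+2jQ\big(e^{-L/10}+m^{-t}\big)\Big).$$

We have $6tj\le\Lambda/4$. If $Q<(\beta/\Lambda)\min\{e^{L/10},m^t\}$, the right side is at most $2\beta^{3/4}<\frac34$, as in (5). This contradiction, with $t\ge c_1\eta\Lambda/\ln K$, proves the theorem. ∎

### B.2 Proof of Proposition 4.5

Put $s=\lceil2\Lambda\rceil$. Call a function $f$ *heavy* if $A(f)\ge V/8$, with $A$ from Theorem 3.1. In each case we define a statistic $\nu$ of sensitivity 1 with two properties:

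- If $\mathrm{opt}\le V/9$, then $\nu=0$.
- If $\mathrm{opt}\ge V$, then $\nu\ge s$ with probability at least $1-\beta/2$.

The test accepts if $\nu+\mathrm{Lap}(1/\varepsilon)\ge s/2$. It is $\varepsilon$-DP, and the noise causes an error with probability at most $\frac12e^{-\varepsilon s/2}\le\beta/2$.

*Bounded sensitivity.* Let $d^*$ be the distance from $D$ to the nearest $X$ with $f_X$ heavy, and let $\nu=(s-d^*)_+$. Computing $\nu$ takes $m^{O(s)}$ evaluations of $A$. If $\mathrm{opt}\ge V$, then $d^*=0$. If $\mathrm{opt}\le V/9$, every dataset within distance $s$ has optimum at most $V/9+s<V/8$, so $\nu=0$.

*Decomposable objectives.* Assign each position independently and uniformly to one of $2s$ groups. Call a set of groups heavy if the sum of its records is heavy. That sum can be queried by replacing the other records with the zero function. Let $\nu$ be the size of a smallest set of groups that meets every heavy set. Computing $\nu$ takes $4^s$ evaluations of $A$.

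Changing one record affects only the sets that contain its group. So for every assignment, $\nu$ has sensitivity 1. If $\mathrm{opt}\le V/9$, no set is heavy, and $\nu=0$.

Suppose $\mathrm{opt}\ge V$, and fix an optimal solution. Its value on any fixed $s$ groups is a sum of independent $[0,1]$ variables with mean at least $V/2$. By the Chernoff bound, that value is below $V/4$ with probability at most $e^{-V/16}$. For $C'$ large, $4^se^{-V/16}\le\beta/2$. So with probability at least $1-\beta/2$, every set of $s$ groups is heavy, and then $\nu>s$. ∎
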